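# Gaussian stochastic OT with few variants per form is learnable from frequencies in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magri and Storme (2020) observe that no known learner for stochastic OT succeeds on both categorical and variable patterns. We give an error-driven learner that succeeds for every constraint set and every ranking vector under gaussian noise. It is trained on approximate frequencies rather than single tokens, and it predicts frequencies without storing a ranking vector. When each form has a bounded number of attested variants, its total number of errors and its time per form are quasi-polynomial. Under bounded noise, they become polynomial if, in addition, boundedly many constraints can decide each comparison. Two reductions show that natural improvements would require breakthroughs on learning juntas or disjoint DNF formulas.

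**Keywords:** phonological variation; stochastic Optimality Theory; error-driven learning; error bounds; rational approximation.

## 1 Introduction

This article addresses the problem left open by Magri and Storme (2020; henceforth MS). The re-ranking rules that provably converge on categorical data (Tesar and Smolensky 1998; Magri 2012) fail on variation. The Gradual Learning Algorithm (Boersma 1998; Boersma and Hayes 2001) copes with MS's variable test cases but fails on a categorical pattern (Pater 2008). MS reach their diagnosis by peeling candidates and constraints off each test case until a small core remains. We show that a form of peeling applies to every gaussian grammar, and that it yields a learner.

Suppose that there are $n$ constraints and that each form has at most $s$ attested variants, whose frequencies are observed to within $\varepsilon$. Our learner mispredicts frequencies by more than $3\varepsilon$ at most $\exp(O(s^2\log^3(ns/\varepsilon)))$ times. Its time per form obeys a bound of the same form, times a polynomial in the number of candidates when $s$ is fixed. Nothing is assumed about the constraints, their ranking values, or the order of the data. Both of MS's test cases have $s=2$.

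We know of no earlier quasi-polynomial guarantee, even for two candidates. Keller and Asudeh (2002) stressed the lack of formal guarantees for stochastic OT, and Bayesian fitting (Lin 2005) comes without a worst-case time bound. Searching a grid of ranking vectors is exponential in $n$. For two candidates, generic polynomial regression (Kalai et al. 2008) is exponential in roughly $\sqrt n$.

Our strategy comes from Boolean learning theory: represent the target through low-degree polynomials and then solve linear inequalities (Klivans and Servedio 2004). The use of ratios of polynomials for this purpose goes back to Beigel, Reingold, and Spielman (1995) and Klivans, O'Donnell, and Servedio (2004). Our contribution is to show that stochastic OT admits such a representation, and that the unattested candidates add nothing to its degree.

Section 2 defines the learning problem. Section 3 presents the main result and the learner. Section 4 treats grammars with small cores and the obstacles to better bounds. Section 5 concludes. Proofs are collected in the appendices.

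## 2 Error-driven learning from frequencies

A stochastic OT grammar gives each constraint $C_1,\dots,C_n$ a ranking value $\theta_i$. At each evaluation, independent noise from a common continuous distribution is added to these values. The constraints are ranked by the resulting values $v_i$. Write $P(y\mid x)$ for the probability that candidate $y$ wins for the underlying form $x$.

A form is presented as a tableau with at most $m$ candidates, whose violation profiles are distinct. Comparing two violation counts takes unit time.

Fix an accuracy $\varepsilon\le 1/2$, with $1/\varepsilon$ an integer. A *datum* is a form $x$ together with a distribution $f$ of observed frequencies over its candidates, such that

(1) $\quad |f(S)-P(S\mid x)|\le\varepsilon\quad$ for every set $S$ of candidates.

Relative frequencies among enough tokens of $x$ satisfy (1) with high probability. The *attested variants* form the set $V=\{y:f(y)>0\}$. By (1), unattested candidates may have positive probability, but at most $\varepsilon$ in total.

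The learner sees $x$, predicts a frequency $g(y)$ for each candidate, and then sees $f$. It makes an *error* if $|g(y)-f(y)|>3\varepsilon$ for some $y$. It updates only after an error and keeps no list of past data. When it makes no error, every prediction is within $4\varepsilon$ of the true probability.

We bound the errors over arbitrary, possibly infinite, sequences of data. Such a bound also guarantees generalization to new forms drawn from any fixed distribution (Littlestone 1989).

## 3 The case of few variants

### 3.1 Statement of the result

**Theorem 1** *There is an error-driven learner, given $n$, $s$ and $\varepsilon$, with the following property. Consider any constraint set, any ranking vector, and gaussian noise. On any sequence of data that satisfy (1) and have at most $s$ attested variants each, the learner makes at most*
$$\exp\big(O(s^2\log^3(ns/\varepsilon))\big)$$
*errors. Its time per datum is at most $(m+1)^{s+1}$ times a bound of the same form.*

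The error bound does not depend on the number of forms, on the number of losers, or on the spacing of the ranking values.

### 3.2 Restating the problem in ERC notation

The comparison of $y$ with a rival $z$ is an elementary ranking condition (ERC; Prince 2002). This is a row with a W for each constraint that prefers $y$, an L for each that prefers $z$, and an $e$ otherwise. The constraints marked W or L are *active* in the row. A ranking satisfies the row if its highest active constraint has a W. An *empty* row, with no active constraint, is always satisfied.

Fix a number $r$ of rows. For an $r\times n$ ERC matrix $E$, let $p(E)$ be the probability that the stochastic ranking satisfies every row. For any set $Z$ of candidates, let $p(y,Z)$ be the probability that $y$ beats every other member of $Z$. If $|Z|\le r$, let $E(y,Z)$ list the comparisons of $y$ with the members of $Z$ in tableau order, padded with empty rows. Then $p(y,Z)=p(E(y,Z))$.

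### 3.3 First round of simplifications: candidates

For every datum and every candidate $y$:

(2) a. $\quad p(y,Z)\ge f(y)-\varepsilon\quad$ for every set $Z$ of candidates;

$\quad\;\;$ b. $\quad p(y,V)\le f(y)+\varepsilon$.

For (2a), note that the winner beats every rival, so $p(y,Z)\ge P(y\mid x)$. This is the regularity property of random rankings (Block and Marschak 1960). For (2b), suppose that $y$ beats every other member of $V$. The winner is then $y$ or an unattested candidate. That set of candidates has observed frequency $f(y)$, so (1) applies.

When $|V|\le r$, the frequency of $y$ is therefore within $\varepsilon$ of the minimum of $p(y,Z)$ over the sets with $|Z|\le r$. The learner does not know $V$ when it predicts, but it can take this minimum.

### 3.4 Second round of simplifications: constraints

A real function of ERC matrices has *degree* at most $D$ if it is a sum of functions each of which depends on at most $D$ entries. Degree bounds add under multiplication. Although $p(E)$ depends on all $n$ columns, it can be recovered from pieces that each inspect very few.

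**Theorem 2** *For every ranking vector under gaussian noise, there are functions $A$ and $B$ of degree $O(r^2\log^2(nr/\varepsilon))$ such that every ERC matrix $E$ with $r$ rows satisfies*

(3) $\quad B(E)>0\quad$ and $\quad |A(E)/B(E)-p(E)|\le\varepsilon$.

Appendix B proves this in three steps.

First, we locate the active constraint with the largest ranking value in each row. Exponentially spaced weights do this at the cost of one entry per row, as in the usual simulation of strict domination by weights (Prince and Smolensky 2004).

Second, we choose a *horizon* for each row: a height that is exceeded by logarithmically many of its active constraints at most, and almost always by at least one. The horizon is not determined by the top ranking value, because a crowd of lower constraints can jointly outrank the top one. But logarithmically many trial heights suffice, and a low-degree weighting singles out the suitable ones.

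Third, we discard the constraints that fall below the horizons. Few remain, so inclusion–exclusion over them can be cut off after few terms.

### 3.5 Why the learner succeeds

Let $\Gamma(E)$ be the 0/1 vector that evaluates on $E$ all conjunctions of at most $D$ statements of the form "this entry is W", "is L" or "is $e$". Its length is $N\le(3rn+1)^D$. Every function of degree at most $D$ is linear in $\Gamma(E)$.

The learner keeps a weight vector $w_q$ for each level $q\in\{\varepsilon,2\varepsilon,\dots,1\}$. A candidate $y$ *passes* level $q$ if $w_q\cdot\Gamma(E(y,Z))>0$ for every $Z$ with $|Z|\le r$. Let $\mathcal Z(V)$ be the family of subsets of $V$ of size $\min(r,|V|)$. When $|V|\le r$, its only member is $V$.

(4) a. For each $y$, predict the largest level $g(y)$ that $y$ passes, or $0$ if there is none.

$\quad\;\;$ b. After an error, choose a candidate $y$ with $|g(y)-f(y)|>3\varepsilon$.

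$\quad\;\;$ c. If $g(y)$ is too small, let $q=g(y)+\varepsilon$. Take a set $Z$ on which $y$ fails level $q$, and update $w_q$ with $\psi=\Gamma(E(y,Z))$.

$\quad\;\;$ d. If $g(y)$ is too large, let $q=g(y)$. Update $w_q$ with $\psi=-\sum_{Z\in\mathcal Z(V)}\Gamma(E(y,Z))$.

An update with $\psi$ is one step of the ellipsoid method toward satisfying $w_q\cdot\psi>0$ (appendix A.1).

MS trace the difficulty of variation to pairs of contradictory ERCs, which never stop triggering updates. The requirements in (4c) and (4d) cannot contradict each other. With $r=s$, (2) and (3) show that the coefficient vector of $A-qB$ meets all those for level $q$. Variation has become a consistent system of inequalities, and the updates must stop.

## 4 The case of small cores

Sections 4.1 and 4.2 adopt MS's assumption that the noise lies in $[-\Delta,+\Delta]$. Its distribution is otherwise any continuous one, and the learner need not know it.

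### 4.1 Small cores and few variants

The *core* of an ERC consists of its active constraints whose ranking values are less than $2\Delta$ below the largest active ranking value. With probability one, a constraint in the core decides the comparison.

**Theorem 3** *Assume bounded noise. Suppose that the data satisfy (1), that each datum has at most $s$ attested variants, and that every comparison of two of its candidates has a core of at most $k$ constraints. The learner (4), with $r=s$ and $D=ks$, makes at most $\varepsilon^{-1}(2sn)^{O(ks)}$ errors. Its time per datum is at most $(m+1)^{s+1}$ times a bound of the same form.*

For fixed $k$ and $s$, both bounds are polynomial. The choice $k=s=2$ covers every categorical pattern, Pater's included, together with the Ilokano pattern studied by MS.

### 4.2 Small strata and many variants

A grammar is *stratified* if any two ranking values are either equal or more than $2\Delta$ apart. Constraints with the same value form a *stratum*. They are ordered uniformly at random, as in Anttila (1997).

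**Theorem 4** *Fix $k$. Assume bounded noise and a stratified grammar whose strata have at most $k$ constraints. Suppose that the data satisfy (1) and that every attested variant has positive probability. With suitable $r$ and $D$, the number of errors of the learner (4) and its time per datum are at most $(nm/\varepsilon)^{O(\log^2(1/\varepsilon))}$, however many variants are attested. The implied constant depends on $k$.*

Each stratum that separates $y$ from an attested variant costs $y$ at least a fraction $1/k$ of its probability. Only the first few such strata therefore matter. The sum in (4d) spares the learner from having to know which variants they involve.

### 4.3 Why the bounds are hard to improve

A *$\kappa$-junta* is a Boolean function of $\nu$ variables that depends on only $\kappa$ of them. A *disjoint DNF* is a disjunction of mutually exclusive conjunctions of literals. The next theorem concerns arbitrary learners in the setting of section 2. Its bounds refer both to the number of errors and to the time per datum.

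**Theorem 5**

*(a) Suppose that some learner has bounds polynomial in $n/\varepsilon$ for all gaussian grammars with two candidates per form. Then there is a constant $c$ such that, for every fixed $\kappa$, the $\kappa$-juntas are learnable with bounds $O(\nu^c)$.*

*(b) Suppose that some learner has bounds quasi-polynomial in $nm/\varepsilon$ for all gaussian grammars, with no limit on the number of variants. Then disjoint DNF formulas are learnable with quasi-polynomial bounds.*

The exponents of known junta learners grow linearly with $\kappa$ (see Mossel, O'Donnell, and Servedio 2004). Vardi (2026) gives cryptographic evidence of hardness for slowly growing $\kappa$. For disjoint DNF, we know of no bound better than the one for general DNF, which is exponential in roughly $\nu^{1/3}$ (Klivans and Servedio 2004). Part (a) is thus evidence that theorem 1 cannot be made polynomial. Part (b) is evidence that its restriction on variants cannot simply be dropped.

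## 5 Conclusions

MS found that categorical phonology and variation make opposite demands on a re-ranking rule. The conflict disappears for a learner that compares predicted with observed frequencies and that weights conjunctions of ERC entries. One such learner converges on every gaussian grammar. It does so in quasi-polynomial time whenever forms have boundedly many attested variants.

Peeling also explains what governs the cost. Few variants give a quasi-polynomial bound under gaussian noise, and small strata give one under bounded noise. Few variants together with small cores give a polynomial bound.

The constants are large, and (4) is not offered as a model of the child. Our results concern neither learners that hear each form only once nor the problem of returning a ranking vector. They show that, when variants are few, the frequencies generated by an arbitrary gaussian grammar can be learned and extended to new forms in far less than exponential time.

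## Appendices

## A Two general lemmas

### A.1 The update step

We use the following standard consequence of the ellipsoid method (Grötschel, Lovász, and Schrijver 1988), applied to error-driven learning by Maass and Turán (1994).

Given $N$ and $M_0\ge2$, there is a procedure that holds a vector $w\in\mathbb Q^N$. It revises $w$ whenever it receives an integer vector $\psi$ with $\|\psi\|_\infty\le M_0$ and $w\cdot\psi\le0$. If some real vector $w^*$ has $w^*\cdot\psi>0$ for all the vectors received, then the number of revisions and the time of each are polynomial in $N$ and $\log M_0$.

No bound on $w^*$ is needed. The finitely many inequalities $w\cdot\psi\ge1$ are feasible, so by Cramer's rule they have a solution with entries of size at most $(NM_0)^N$. A ball of radius $1/(2NM_0)$ around that solution satisfies the strict inequalities.

### A.2 A criterion for convergence

**Lemma 1** *Suppose that $A$ and $B$ have degree at most $D$ and that, for every datum and every candidate $y$:*

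(5) a. $\;B(E(y,Z))>0\;$ *and* $\;A(E(y,Z))\ge(p(y,Z)-\varepsilon)\,B(E(y,Z))\;$ *whenever* $|Z|\le r$;

$\quad\;\;$ b. $\;\sum_{Z\in\mathcal Z(V)}A(E(y,Z))\le(p(y,V)+2\varepsilon)\sum_{Z\in\mathcal Z(V)}B(E(y,Z))$.

*Let $M_0\ge2$ bound $|\mathcal Z(V)|$. Then the learner (4) makes at most $\varepsilon^{-1}\mathrm{poly}(N,\log M_0)$ errors. Its time per datum is at most $(m+1)^{r+1}$ times a bound of the same form.*

*Proof.* Choose $w_q^*$ with $w_q^*\cdot\Gamma(E)=A(E)-qB(E)$ for all $E$.

In case (4c), we have $q<f(y)-2\varepsilon$. So $q$ is a level, and $y$ fails it by the definition of $g(y)$. The chosen vector thus has $w_q\cdot\psi\le0$. By (2a), $q<p(y,Z)-\varepsilon$. Hence $w_q^*\cdot\psi>0$ by (5a).

In case (4d), $y$ passes level $q$, so $w_q\cdot\psi<0$. By (2b), $q>f(y)+3\varepsilon\ge p(y,V)+2\varepsilon$. Hence $w_q^*\cdot\psi>0$ by (5b).

Each error therefore causes one revision of the kind described in A.1, in one of $1/\varepsilon$ procedures. A prediction requires at most $\varepsilon^{-1}m(m+1)^r$ inner products. □

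If $|V|\le r$ for all data, then (5) follows from (3) for the matrices $E(y,Z)$, and we may take $M_0=2$.

### A.3 Peeling off the top constraints

From now on, number the constraints so that $\theta_1\ge\dots\ge\theta_n$. This numbering is used only in the analysis.

Fix $k$, and count the dummy indices $n+1,\dots,n+k$ as active in every row. The *$k$-head* $h(E)$ lists the $k$ smallest active indices of each row of $E$. For a head $h$, let $|h|$ be the sum of its indices. Let $\chi_h(E)$ be $1$ if every position listed in $h$ is active in $E$, and $0$ otherwise. This function depends on at most $kr$ entries.

**Lemma 2** *Let $\mathcal E$ be a set of matrices with $r$ rows. Suppose that, for each head $h$ occurring in $\mathcal E$, the functions $A_h,B_h$ satisfy $B_h(E)>0$ and $|A_h(E)/B_h(E)-p(E)|<\varepsilon$ on the matrices of $\mathcal E$ with head $h$. Then for large enough $M$, (3) holds on all of $\mathcal E$ for*

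(6) $\quad A=\sum_hM^{-|h|}\chi_hA_h,\qquad B=\sum_hM^{-|h|}\chi_hB_h$.

*Proof.* Among the heads with $\chi_h(E)=1$, the true head $h(E)$ is the unique one that minimizes $|h|$. As $M\to\infty$, therefore,
$$M^{|h(E)|}A(E)\to A_{h(E)}(E),\qquad M^{|h(E)|}B(E)\to B_{h(E)}(E).$$
Since $\mathcal E$ is finite, a single $M$ works for all its members. □

## B Theorems 1 and 2

### B.1 Preliminaries

Rescale so that the noise is standard gaussian, with distribution function $\Phi$ and density $\varphi$. Put
$$\ell=\lceil\ln(8nr/\varepsilon)\rceil\ge3,\qquad d=100r\ell,\qquad H(u)=-\ln\Phi(u).$$
The function $H$ is positive and decreasing, and it satisfies:

(7) a. $\quad H(u)\ge1-\Phi(u)$ for all $u$;

$\quad\;\;$ b. $\quad H(u)\le e^{-u^2/2}$ and $H(-u)\ge u^2/2$ for $u\ge0$;

$\quad\;\;$ c. $\quad |(\ln H)'(u)|\le2(|u|+1)$ for all $u$.

Part (a) is immediate. Part (b) follows from $1-\Phi(u)\le\frac12e^{-u^2/2}$ and from $-\ln(1-\xi)\le2\xi$ on $[0,\frac12]$. For (c), part (a) gives
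$$|(\ln H)'|=\frac{\varphi}{\Phi H}\le\frac{\varphi}{\Phi(1-\Phi)}.$$
The right side is even. For $u\ge0$ we have $\Phi(u)\ge\frac12$ and the Mills ratio bound $\varphi(u)/(1-\Phi(u))\le u+1$.

Fix a $1$-head $h$. It determines which rows are empty, and we disregard those rows. If all rows are empty, take $A_h=B_h=1$. For each remaining row $j$ and each fixed height $t$, define the function of degree one

(8) $\quad\Lambda_j(t)=\sum_{i\text{ active in row }j}H(t-\theta_i)$,

where the sum omits the dummy index. The probability that no active constraint of row $j$ has $v_i>t$ is exactly $e^{-\Lambda_j(t)}$.

### B.2 Fixed horizons

**Lemma 3** *Fix a height $t_j$ for each row, and put $\lambda=\sum_j\Lambda_j(t_j)$. There is a function $T$ of degree at most $rd$ such that, on the matrices with head $h$:*

(9) a. $\quad|T|\le\sum_{b\le d}(2\lambda)^b/b!$

$\quad\;\;$ b. $\quad|T-p|\le\sum_je^{-\Lambda_j(t_j)}+2^{-d}e^{4\lambda}$.

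*Proof.* Call constraint $i$ *visible* if it is active in some row $j$ with $v_i>t_j$. Let $X$ be the random set of visible constraints. The events $i\in X$ are independent, and by (7a) their probabilities sum to at most $\lambda$. Hence

(10) $\quad\sum_{|I|=b}\Pr[I\subseteq X]\le\lambda^b/b!$.

For a set $I$ of constraints, let $\sigma(I)=1$ if in each row $I$ contains an active constraint and the highest such constraint has a W. Let $\sigma(I)=0$ otherwise.

Suppose that each row $j$ has an active constraint above $t_j$. Then the highest active constraint of each row is visible, so $\sigma(X)$ indicates whether the matrix is satisfied. It follows that

(11) $\quad|\mathbb E\,\sigma(X)-p|\le\sum_je^{-\Lambda_j(t_j)}$.

Put $\hat\sigma(I)=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\sigma(I')$. Then $|\hat\sigma(I)|\le2^{|I|}$, and Möbius inversion gives $\sigma(X)=\sum_{I\subseteq X}\hat\sigma(I)$. Define
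$$T=\sum_{|I|\le d}\mathbb E\big[\mathbf 1[I\subseteq X]\,\hat\sigma(I)\big].$$
The term for $I$ depends only on the columns in $I$, so $T$ has degree at most $rd$. Inequality (10) gives (9a). It also bounds the omitted terms by
$$\sum_{b>d}(2\lambda)^b/b!\le2^{-d}e^{4\lambda}.$$
Together with (11), this gives (9b). □

### B.3 Choosing the horizons

Put $U=4\sqrt\ell$, $J=128\ell$ and $\tau=2U/J=1/(4U)$. Let $h_j$ be the top active index of row $j$. The trial heights for that row are
$$t_{j,a}=\theta_{h_j}+U-a\tau\qquad(a=0,\dots,J).$$
Write $\Lambda_{j,a}=\Lambda_j(t_{j,a})$. Call $a$ *good* for row $j$ if $\ell\le\Lambda_{j,a}\le16\ell$. Define

(12) $\quad Q_{j,a}=\prod_{b=a+1}^{J}\Big(\dfrac{\Lambda_{j,b}}{8\ell}\Big)^{2d},\qquad Q_j^*=\max_aQ_{j,a},\qquad\rho_{j,a}=\max\Big(1,\dfrac{\Lambda_{j,a}}{8\ell}\Big)$.

Each $Q_{j,a}$ has degree at most $2dJ$ and is positive on the matrices with head $h$.

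**Lemma 4** *On the matrices with head $h$, every $a$ satisfies $Q_{j,a}\le\rho_{j,a}^{-2d}Q_j^*$. If $a$ is not good for row $j$, then also $Q_{j,a}\le2^{-2d}Q_j^*$.*

*Proof.* Every active constraint of the row has $\theta_i\le\theta_{h_j}$, and constraint $h_j$ is active. By (7b), $H(U)\le e^{-8\ell}\le1/n$ and $H(-U)\ge8\ell$. Hence $\Lambda_{j,0}\le1$ and $\Lambda_{j,J}\ge8\ell$.

Next we show that, for $a<J$,

(13) $\quad\Lambda_{j,a+1}\le2\Lambda_{j,a}+2$.

Take an active $i$ and put $u=t_{j,a}-\theta_i$, so that $u-\tau\ge-U$. If $u\le U$, then (7c) and $2(U+1)\tau<\ln2$ give $H(u-\tau)\le2H(u)$. If $u>U$, then
$$H(u-\tau)\le H(U-\tau)\le2H(U)\le2/n.$$
Summing over the active $i$ proves (13).

The first claim of the lemma is trivial when $\rho_{j,a}=1$. Otherwise $\Lambda_{j,a}>8\ell$, so $a\ge1$ and $Q_{j,a}=\rho_{j,a}^{-2d}Q_{j,a-1}$. This proves the first claim. It also proves the second when $\Lambda_{j,a}>16\ell$.

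If instead $\Lambda_{j,a}<\ell$, then $a<J$, and (13) gives $\Lambda_{j,a+1}\le4\ell$. Hence $Q_{j,a}\le2^{-2d}Q_{j,a+1}$. □

### B.4 Proofs of the theorems

*Proof of theorem 2.* Let $\mathbf a=(a_j)$ choose one trial height for each row. Let $T_{\mathbf a}$ be the function that lemma 3 provides for those heights. Put
$$Q_{\mathbf a}=\prod_jQ_{j,a_j},\qquad B_h=\sum_{\mathbf a}Q_{\mathbf a},\qquad A_h=\sum_{\mathbf a}Q_{\mathbf a}T_{\mathbf a}.$$
Consider a matrix with head $h$. Then $B_h\ge\prod_jQ_j^*>0$.

If every $a_j$ is good, then $\lambda\le16r\ell$, and (9b) gives

(14) $\quad|T_{\mathbf a}-p|\le re^{-\ell}+2^{-100r\ell}e^{64r\ell}\le(r+1)e^{-\ell}\le\varepsilon/4$.

Now suppose that some $a_j$ is not good, and put $\rho=\prod_j\rho_{j,a_j}\ge1$. Since $\lambda\le8r\ell\rho$, (9a) gives $|T_{\mathbf a}-p|\le2\rho^de^{16r\ell}$. Lemma 4 gives
$$Q_{\mathbf a}\le\min(\rho^{-2d},2^{-2d})B_h\le\rho^{-d}2^{-d}B_h.$$
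There are at most $(J+1)^r\le e^{3r\ell}$ such vectors $\mathbf a$. Summing over them,

(15) $\quad\sum Q_{\mathbf a}|T_{\mathbf a}-p|\le2e^{19r\ell}2^{-100r\ell}B_h\le(\varepsilon/4)B_h$.

By (14) and (15), $|A_h/B_h-p|\le\varepsilon/2$. Lemma 2 with $k=1$ now yields $A$ and $B$. Their degree is at most $2rdJ+rd+r\le26000\,r^2\ell^2$. □

*Proof of theorem 1.* Run (4) with $r=s$ and $D=26000\,s^2\ell^2$. By theorem 2, lemma 1 applies with $M_0=2$. Finally,
$$\ln N\le D\ln(3sn+1)=O(s^2\log^3(ns/\varepsilon)).\qquad\square$$

## C Theorems 3 and 4

### C.1 Small cores

*Proof of theorem 3.* Let $\mathcal E$ consist of the matrices with $s$ rows whose cores all have size at most $k$. The core of a row is an initial segment of its active indices, so it lies within the $k$-head.

For $E\in\mathcal E$ with head $h$, the probability $p(E)$ is therefore a function of the entries at the positions listed in $h$. Take $A_h$ to be that function, and take $B_h=1$. Each term of (6) then depends on at most $ks$ entries. Lemmas 2 and 1 apply with $N\le(3sn+1)^{ks}$ and $M_0=2$. □

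### C.2 Small strata

The lexicographic weighting below adapts Blum's (1992) conversion of low-rank decision trees into decision lists.

*Proof of theorem 4.* Put $u=\lceil k\ln(1/\varepsilon)\rceil$, $r=3^ku$ and $D=kru$.

A *type* is a stratum together with a pattern of W, L and $e$ on it that is not all $e$. The *true type* of a nonempty row is its pattern on the highest stratum in which it is active. For a set $\mathcal T$ of types, let $\pi(\mathcal T)$ be the probability that all of them are satisfied. Then $p(E)$ equals $\pi$ of the set of true types of $E$.

Number the types $1,2,\dots$, with those of higher strata first, and put $\omega(\mathcal T)=\sum_{i\in\mathcal T}2^{-i}$. Of two distinct sets of types, the one that contains the first type on which they differ has the larger $\omega$.

A stratum is *live* in $E$ if it carries a true type of $E$. Let $\mathcal T^*(E)$ be the set of true types in the first $u$ live strata, or in all of them if there are fewer. For any set $\Sigma$ of at most $u$ strata, let $\mathcal T_\Sigma(E)$ be the set of true types of $E$ after all entries outside $\Sigma$ are replaced by $e$. This set depends on at most $D$ entries.

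We claim that $\mathcal T^*(E)$ has the largest $\omega$ among the sets $\mathcal T_\Sigma(E)$. If $\Sigma$ contains all the strata of $\mathcal T^*(E)$, the two sets coincide. Otherwise, consider the first such stratum that $\Sigma$ omits. Any row active above it has its true type in a stratum of $\Sigma$, so the two sets agree above it. In that stratum, only $\mathcal T^*(E)$ has types. This proves the claim.

Define
$$B(E)=\sum_\Sigma M^{\omega(\mathcal T_\Sigma(E))},\qquad A(E)=\sum_\Sigma M^{\omega(\mathcal T_\Sigma(E))}\,\pi(\mathcal T_\Sigma(E)).$$
As $M\to\infty$, the ratio $A(E)/B(E)$ tends to $\pi(\mathcal T^*(E))\ge p(E)$. So (5a) holds for large $M$.

For (5b), let $E_V$ be the matrix of all comparisons of $y$ with members of $V$. For $Z\subseteq V$, the set $\mathcal T^*(E(y,Z))$ consists of true types of $E_V$ from at most $u$ strata. Its $\omega$ is thus at most that of $\mathcal T^*(E_V)$. Equality holds for some $Z\in\mathcal Z(V)$, because $\mathcal T^*(E_V)$ has at most $3^ku=r$ members. The ratio of the two sums in (5b) therefore tends to $\pi(\mathcal T^*(E_V))$.

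If $E_V$ has at most $u$ live strata, this limit is $p(y,V)$. Suppose that it has more. Each $z\in V\setminus\{y\}$ beats $y$ with positive probability, so its true type contains an L. That constraint comes first in its stratum with probability at least $1/k$. The strata are ordered independently, so the limit is at most $(1-1/k)^u\le\varepsilon$.

In both cases (5b) holds for large $M$. There are finitely many matrices with at most $\max(m,r)$ rows, so one $M$ works throughout. Lemma 1 applies with $M_0=(m+1)^r$ and $N\le(3rn+1)^D$. For fixed $k$, we have $D=O(\log^2(1/\varepsilon))$. □

## D Theorem 5

In both reductions, the target grammar uses only some of the constraints. The others are ranked so low that they change each winner distribution by as little as we please.

### D.1 Two candidates

Call the candidates $y$ and $y'$. A *pair* consists of one constraint that prefers $y$ and one that prefers $y'$.

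**Lemma 5** *Assume gaussian noise. For every $K$ there is a rational $\delta>0$ with the following property. For any signs $\sigma_1,\dots,\sigma_K$, one can give ranking values to the constraints of $K$ pairs so that, for each $b=1,\dots,K$, adding $b$ further pairs with all values $0$ makes $y$ win with probability $\frac12+\delta\sigma_b$.*

*Proof.* In pair $j$, give the constraint that prefers $y$ the value $\beta_j+a_j$, and the other the value $\beta_j$. Let $F_b(\mathbf a)$ be the probability that $y$ wins. It is smooth in $\mathbf a$, and $F_b(\mathbf 0)=\frac12$ by symmetry. By the inverse function theorem, it suffices to choose the $\beta_j$ so that the Jacobian at $\mathbf 0$ is nonsingular.

Put $G_b(t)=\Phi(t)^b\prod_j\Phi(t-\beta_j)$ and $\eta=\varphi/\Phi$. The function $\eta$ is decreasing, grows linearly at $-\infty$, and satisfies $\eta(u+1)/\eta(u)\to0$ as $u\to+\infty$. We have
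$$F_b(\mathbf a)=1-\int\Phi(t)^b\prod_j\Phi(t-\beta_j-a_j)\,dG_b(t).$$
Differentiating and integrating by parts gives

(16) $\quad R_{b,j}:=\dfrac{\partial F_b}{\partial a_j}(\mathbf 0)=\displaystyle\int\eta(t-\beta_j)\,G_b\,dG_b=\frac12\int G_b(t)^2\,|\eta'(t-\beta_j)|\,dt$.

Let $\beta_j\to-\infty$ with the other values fixed. For any $t_0$, (16) gives
$$R_{b+1,j}\le\Phi(t_0)^2R_{b,j}+\tfrac12\eta(t_0-\beta_j),\qquad R_{b,j}\ge\tfrac12G_b(t_0-1)^2\,\eta(t_0-1-\beta_j).$$
The factor $G_b(t_0-1)$ stays bounded away from zero. Hence $\limsup R_{b+1,j}/R_{b,j}\le\Phi(t_0)^2$. Since $t_0$ is arbitrary, this ratio tends to zero.

We now add the pairs one at a time. Suppose that with $j-1$ pairs, the square matrix with rows $b=K-j+2,\dots,K$ is nonsingular. For $j=1$ this matrix is empty and has determinant $1$. Add pair $j$ and row $b=K-j+1$, and divide the new column by its entry in the new row.

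As $\beta_j\to-\infty$, the new column tends to $(1,0,\dots,0)$. By monotone convergence in (16), the other columns tend to their finite values without pair $j$. The determinant thus tends to plus or minus the previous determinant. It is nonzero for low enough $\beta_j$. □

*Proof of theorem 5(a).* Put $K=2^\kappa$. The underlying forms are the strings $x\in\{0,1\}^\nu$. The constraint set has $K+1$ pairs that are always active. For each variable $i$, it also has $K$ pairs that are active exactly when $x_i=1$. This set does not depend on the junta.

Let the relevant variables be $i_0,\dots,i_{\kappa-1}$. The target grammar gives the value $0$ to one always-active pair, and to $2^j$ of the pairs for variable $i_j$. The number of active pairs at value $0$ is then
$$b=1+\sum_j2^jx_{i_j}\in\{1,\dots,K\},$$
which determines the value of the junta. Rank the other $K$ always-active pairs by lemma 5, with $\sigma_b=\pm1$ encoding that value. Rank all remaining constraints very low.

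Fix $\varepsilon\le\delta/4$. The frequency $f(y)=\frac12\pm\delta$ can be computed from the label of $x$, and it satisfies (1). Any prediction within $3\varepsilon$ of it lies on the correct side of $\frac12$ and so gives the label. For fixed $\kappa$, we have $n=O(\nu)$ and $\varepsilon$ is constant. □

### D.2 Many variants

Feldman and Kothari (2014) use disjoint DNF formulas in a similar way, as an obstacle to learning coverage functions.

*Proof of theorem 5(b).* Let the formula have $S$ terms. Write each term with one *literal* per variable, namely $x_i$, $\neg x_i$ or "true". Put $K=16S$, $F=S+KS\nu$ and $\varepsilon=1/(8F)$.

The candidates are $y,y',z_1,\dots,z_S$. A *decider* is a constraint that orders them totally. The constraint set, which does not depend on the formula, contains:

(17) a. for each $j\le S$, one decider that puts $z_j$ first and $y$ second;

$\quad\;\;\;$ b. for each $j$ and each of the $3\nu$ literals, $K$ deciders that put $z_j$ first and $y'$ second if the literal is false on $x$, and put $y'$ first otherwise;

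$\quad\;\;\;$ c. for each $j$ and each literal, $KF$ constraints that penalize only $z_j$, and do so only if the literal is false on $x$.

The target grammar gives one common high value to the constraints in (17a), and to those in (17b) and (17c) whose literal belongs to term $j$. Exactly $F$ of these are deciders.

Ignore the low constraints for the moment. The high ones are ordered uniformly at random, as if by independent exponential clocks of rate one. The first decider settles the winner. Its identity is uniform and independent of its arrival time.

Let $c_j$ be the number of false literals in term $j$. Candidate $z_j$ survives until the first decider with probability $F/(F+KFc_j)=1/(1+Kc_j)$. Exactly $1+Kc_j$ deciders put it first. Hence

(18) $\quad P(z_j\mid x)=\dfrac1F,\qquad P(y\mid x)=\dfrac1F\Big(S-\sum_j\dfrac1{1+Kc_j}\Big)$.

Let $b\in\{0,1\}$ be the value of the formula on $x$. Since the terms are mutually exclusive, the sum in (18) lies in $[b,\,b+1/16]$. Set $f(z_j)=1/F$ and $f(y)=(S-b)/F$, and give the remaining mass to $y'$.

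This distribution depends only on the label $b$, and it is within $\varepsilon/2$ of (18) in total variation. It therefore satisfies (1) once the unused constraints are low enough. Since $3\varepsilon<1/(2F)$, a prediction without error determines $b$. Finally, $n$, $m$ and $1/\varepsilon$ are polynomial in $S\nu$. □
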